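\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Sb}{\bar\Sigma}

\title{Optimal Estimation of Effective Diffusions\\ under Arbitrary Fine-Scale Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

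\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a stochastic differential equation can be learned from a trajectory of length $T$ that is only known to lie within root mean square distance $\epl$ of a solution. The discrepancy has no prescribed structure and may depend on the whole path. Consider periodic, uniformly elliptic equations in dimension $d$, with a diffusion matrix of H\"older regularity $s\ge2$ and a drift of regularity $s-1$. The minimax $L^2$ errors for the drift and for the diffusion matrix are of order
\[
T^{-\frac{s-1}{2s-2+d}}+\epl^{\frac{s-1}{s+1}}
\qquad\text{and}\qquad
(\epl^2/T)^{\frac s{4s+d}}+\epl^{\frac s{s+1}}+T^{-\frac s{d-2}}.
\]
For $d\le2$ the last term is absent, and we assume that $\epl$ is at least a fixed negative power of $T$. Both rates are attained by a moving window estimator that uses $s$ but not $\epl$. The upper bounds also hold for locally periodic two-scale Langevin dynamics, with $\epl$ the scale parameter. For a constant scalar diffusion coefficient and fixed $T$ we find the exact asymptotic minimax constant. The exponential filter attains it, and not knowing $\epl$ costs a factor of order $(\log\log(1/\epl))^{1/4}$.
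\end{abstract}

\section{Introduction}

Molecular trajectories, ocean drifters and asset prices resemble diffusion processes only above some resolution. Below it they follow other laws, which are usually unknown. Data-driven homogenization aims to recover from such data the effective equation
\begin{equation}\label{eq:SDE}
\mathrm dX(t)=b(X(t))\dd t+\sqrt{2\Sigma(X(t))}\dd W(t),
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, without modelling the fine scales.

Garegnani and Zanoni \cite{GZ} showed that, for two-scale Langevin data, a moving average of fixed width suffices to recover a parametric drift. Their drift estimator needs neither the fast potential nor the scale parameter. The underlying reason has little to do with Langevin dynamics: after an integration by parts, the estimator is built from continuous functionals of the path. This leads to the question studied here. If all we know is that the data are \emph{close} to a solution of \eqref{eq:SDE}, and we do not know how close, how well can $b$ and $\Sigma$ be estimated, and is filtering the best way to do it?

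\subsection{Setup: Perturbed Diffusion Paths}

Fix $d\ge1$, $s\ge2$ and $\Lambda>1$. Let $\Theta$ be the set of pairs $\theta=(b,\Sigma)$ of $\Z^d$-periodic functions, with $\Sigma$ symmetric, such that
\[
\|b\|_{C^{s-1}}\le\Lambda,\qquad\|\Sigma-I\|_{C^s}\le\Lambda,\qquad\Sigma\succeq\Lambda^{-1}I .
\]
Here $C^s$ is the H\"older space of functions whose derivatives of order $\lceil s\rceil-1$ have exponent $s+1-\lceil s\rceil$. The gap of one derivative is natural, since a homogenized drift contains the divergence of $\Sigma$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm on $\mathbb T^d=\R^d/\Z^d$, and
\[
\|f\|_T^2=\frac1T\int_0^T|f(t)|^2\dd t .
\]
A process $Y$ is an \emph{$\epl$-perturbation of $\theta$} if it can be realized on the same space as a solution $X$ of \eqref{eq:SDE}, with any initial law, so that
\begin{equation}\label{eq:pert}
\E\|Y-X\|_T^2\le\epl^2 .
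\end{equation}
We observe $Y$ on $[0,T]$. The difference $Y-X$ need not be centered, stationary, mixing or adapted. It may be chosen by an opponent who knows the entire path $X$ and the estimator.

\subsection{Limits of Existing Estimators}

The quadratic variation is useless under \eqref{eq:pert}, since a fine piecewise linear interpolation of $X$ makes it vanish. Subsampling on a fixed grid also fails, since the grid values can be changed at no cost. For $d=1$ and constant $\Sigma$, the filtered estimators of \cite{AGPSZ,GZ} are
\begin{align}
\widehat\Sigma^\delta_{\exp}(Y)&=\frac1{\delta T}\int_0^T(Y(t)-Z_{\exp}(t))^2\dd t,
&Z_{\exp}(t)&=\frac1\delta\int_0^te^{-(t-u)/\delta}Y(u)\dd u,\label{eq:exp}\\
\widehat\Sigma^\delta_{\rm ma}(Y)&=\frac1{\delta T}\int_\delta^T(Y(t)-Z_{\rm ma}(t))(Y(t)-Y(t-\delta))\dd t,
&Z_{\rm ma}(t)&=\frac1\delta\int_{t-\delta}^tY(u)\dd u.\label{eq:ma}
\end{align}
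They are stable, but the width $\delta$ must vanish at a rate tied to $\epl$. A second diffusion estimator in \cite{GZ} avoids this tuning. It relies on the quadratic variation, and on the fact that in the separable Langevin model homogenization multiplies drift and diffusion by the same factor. That paper closes by asking for robust diffusion estimators that do not depend on the drift estimator, for non-constant diffusion coefficients, and for a nonparametric theory.

\subsection{Literature Review}

The bias of classical estimators on multiscale data, and its removal by subsampling, were established in \cite{PS,PPS}. Filtered data were introduced in \cite{AGPSZ} and developed in \cite{GZ,APZ,HZ,PRZ}. These works treat finitely many parameters and a specified fine-scale model. A consistent nonparametric estimator of the homogenized invariant density of scalar Langevin dynamics is given in \cite{BHKZ}.

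Estimating equations based on Dynkin's formula, which we also use, were applied to multiscale data in \cite{KPK}. Krumscheid \cite{Kr} proposed to regard multiscale data as a perturbation of the effective model and proved stability of parametric estimators. This is the closest earlier point of view. Stability of the maximum likelihood estimator in rough path topology is proved in \cite{DFM}. Neither work gives minimax rates.

Nonparametric drift estimation from an exact path is well understood; see \cite{NR} for the periodic case. Optimal volatility estimation under independent observation noise is studied in \cite{GJ,Re,HMS}, and robustness to contamination through a Markov kernel in \cite{LM}. For independent samples, Chao and Dobriban \cite{CD} find minimax rates under Wasserstein contamination. Their density rate is the larger of the classical rate and a power of the contamination level. Our drift rate has this form. The diffusion rate contains in addition the mixed term $(\epl^2/T)^{s/(4s+d)}$.

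Several of our tools are borrowed. The selection rules follow Lepski's method in the forms of \cite{GL,GN}, and the one-sided risk in Theorem \ref{thm:exact} is Huber's \cite{Hu}. An iterated logarithm is a known cost of adaptation in testing \cite{Sp}. The change of variables in Step 1 of Section \ref{sec:lower} is also used, for other observations, in \cite{Exit}. The possibility of changing a volatility inside a thin tube is familiar from markets with transaction costs \cite{GRS}.

\subsection{Our Contributions}

\begin{enumerate}
\item We construct nonparametric estimators of $b$ and of the state-dependent matrix $\Sigma$ in any dimension. They do not use $\epl$, and we bound their errors over $\Theta$ for finite $T$ and $\epl$ (Theorem \ref{thm:upper}).
\item We prove lower bounds for all estimators (Theorem \ref{thm:lower}). They match the upper bounds without logarithmic loss; for $\Sigma$ and $d\le2$ this requires $\epl$ to be at least a fixed negative power of $T$. To our knowledge these are the first minimax rates for the coefficients of a diffusion under an unstructured perturbation of its path.
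\item The upper bounds extend to any system that is close to \eqref{eq:SDE} in conditional Wasserstein distance on unit time intervals, and to locally periodic Langevin dynamics (Theorem \ref{thm:multi}).
\item For constant scalar $\Sigma$, fixed $T$ and $\epl\to0$, the estimator \eqref{eq:exp} is minimax among all estimators, including the constant. We also find the exact cost of not knowing $\epl$, using an estimator that does not involve the drift (Theorem \ref{thm:exact}).
\end{enumerate}

\subsection{Outline}

Section \ref{sec:method} defines the estimators and states the results. Section \ref{sec:upper} proves the nonparametric upper bounds, and Section \ref{sec:opt} the lower bounds and the exact constants. Section \ref{sec:concl} lists open questions.

\section{The Moving Window Approach}\label{sec:method}

Except in the results on constant $\Sigma$, the horizon $T$ is a positive integer and $\epl\in(0,1]$. Set $\kappa=d-2$ if $d\ge3$. If $d\le2$, fix any $\kappa\in(0,1]$. Let
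\[
h_0=T^{-1/\kappa},\qquad h_1=T^{-1/(2s-2+d)},
\]
so that $h_0\le h_1$. The construction uses four constants $R,c_0,K,K'$. They depend only on $d,s,\Lambda$ and are fixed in Lemma \ref{lem:design} and Proposition \ref{prop:main}. In particular $R\ge1$ and $2R\sqrt{c_0}\le1/8$.

\subsection{Estimating the Coefficients at a Given Resolution}

Let $h\in[h_0,1/4]$ be a power of $2$. The window width $\delta=\delta(h)$ is the largest power of $2$ such that
\begin{equation}\label{eq:delta}
\delta\le\min\{c_0h^2,\;Th^{2s+d}\}.
\end{equation}
Let $\mathcal E=\R^d\times\mathrm{Sym}_d$. Take a smooth $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Define $\varphi\colon\R^d\to\mathcal E$ and linear maps $J(z)\colon\mathcal E\to\mathcal E$ by
\[
\varphi(z)=\chi(z/R)\,\big(z,\tfrac12z\otimes z\big),\qquad J(z)(\beta,S)=\beta\cdot\nabla\varphi(z)+S:\nabla^2\varphi(z).
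\]
The rescaled window starting at time $u$ is $\zeta_u(t)=(Y(u+t\delta)-Y(u))/\sqrt\delta$, for $0\le t\le1$. For an $\mathcal E$-valued function $g$ put
\[
D_u(Y;g)=\varphi(\zeta_u(1))-\int_0^1J(\zeta_u(t))\,g(Y(u+t\delta))\dd t .
\]
If $X$ solves \eqref{eq:SDE} and $\theta_\delta=(\sqrt\delta\,b,\Sigma)$, It\^o's formula shows that $D_u(X;\theta_\delta)$ has mean zero given the past at time $u$. We impose this identity locally in space, averaging over the position of the window with
\[
\Av f(u)=\frac4T\sum_{k=0}^{T-1}\int_{k+1/2}^{k+3/4}f(u)\dd u .
\]

Let $Q\subset\mathbb T^d$ be a dyadic cube with center $x_Q$, side $h_Q\in[h,1/4]$ and volume $|Q|$. We denote by $aQ$ the concentric cube of side $ah_Q$. Sets and functions on $\mathbb T^d$ are extended periodically to $\R^d$. Fix a smooth nonzero $\psi$ with $0\le\psi\le1$, supported in $(-1/4,1/4)^d$, and let $\psi_Q(x)=\psi((x-x_Q)/h_Q)$. Let $\mathcal P_Q$ be the space of $\mathcal E$-valued polynomials on $Q$ of degree less than $s$, with inner product $\langle p,q\rangle=|Q|^{-1}\int_Qp\cdot q$ and norm $\|\cdot\|$. Define an operator $M_Q(Y)$ on $\mathcal P_Q$, an element $v_Q(Y)\in\mathcal P_Q$ and a number $n_Q(Y)$ by
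\begin{align*}
\langle q,M_Q(Y)p\rangle&=|Q|^{-1}\Av\Big[(\psi_Qq)(Y(u))\cdot\int_0^1J(\zeta_u(t))\,p(Y(u+t\delta))\dd t\Big],\\
\langle q,v_Q(Y)\rangle&=|Q|^{-1}\Av\big[(\psi_Qq)(Y(u))\cdot\varphi(\zeta_u(1))\big],\qquad
n_Q(Y)=|Q|^{-1}\Av\one_Q(Y(u)).
\end{align*}
Since $J(z)=0$ for $|z|\ge2R$ and $2R\sqrt\delta\le h_Q/8$, only the values of $p$ on $\frac34Q$ enter. The cube $Q$ is \emph{accepted} if $M_Q(Y)$ is invertible and
\[
\|M_Q(Y)^{-1}\|\le K,\qquad n_Q(Y)\le K.
\]
In that case $\widehat p_Q$ is the solution of the linear system $M_Q(Y)\widehat p_Q=v_Q(Y)$. Otherwise $\widehat p_Q=0$.

Start from the cubes of side $1/4$. Split a cube whenever its side exceeds $h$ and all its $2^d$ children are accepted. The resulting \emph{leaves} partition $\mathbb T^d$. On each leaf write $\widehat p_Q=(\sqrt\delta\,\widetilde b,\widetilde\Sigma)$. Finally, let $\widehat b_h$ and $\widehat\Sigma_h$ be the pointwise projections of $\widetilde b$ and $\widetilde\Sigma$ onto the convex sets $\{|\beta|\le\Lambda\}$ and $\{|S-I|\le\Lambda,\ S\succeq\Lambda^{-1}I\}$.

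\subsection{Choosing the Resolution}

Given finitely many estimators $\widehat f_h$ and a nondecreasing function $a$, let
\begin{equation}\label{eq:lepski}
A(h)=\max_{h'\ge h}\big(\|\widehat f_h-\widehat f_{h'}\|_2-2a(h')\big)_+,\qquad
\widehat h\in\operatorname*{arg\,min}_h\{A(h)+2a(h)\}.
\end{equation}
The estimator $\widehat\Sigma$ is selected by this rule from $(\widehat\Sigma_h)_{h\ge h_0}$, with $a(h)=K'h^s$. The estimator $\widehat b$ is selected from $(\widehat b_h)_{h\ge h_1}$, with $a(h)=K'(2/c_0)^{1/2}h^{s-1}$. If the relevant family is empty we take $\widehat\Sigma=I$ or $\widehat b=0$. No step involves $\epl$.

\subsection{Statement of Optimality Results}

Define
\[
r_b=T^{-\frac{s-1}{2s-2+d}}+\epl^{\frac{s-1}{s+1}},\qquad
r_\Sigma=\Big(\frac{\epl^2}T\Big)^{\frac s{4s+d}}+\epl^{\frac s{s+1}}+
\begin{cases}T^{-\frac s{d-2}},&d\ge3,\\0,&d\le2.\end{cases}
\]

\begin{theorem}\label{thm:upper}
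There is $C=C(d,s,\Lambda,\kappa)$ such that, for all $T$ and $\epl$, all $\theta\in\Theta$ and every $\epl$-perturbation $Y$ of $\theta$,
\begin{equation}\label{eq:upper}
\E\|\widehat b-b\|_2^2\le Cr_b^2,\qquad\E\|\widehat\Sigma-\Sigma\|_2^2\le C\big(r_\Sigma+T^{-s/\kappa}\big)^2 .
\end{equation}
\end{theorem}

For $d\ge3$ the term $T^{-s/\kappa}$ is part of $r_\Sigma$. For $d\le2$ it is at most $r_\Sigma$ whenever $\epl\ge T^{-(s+1)/\kappa}$, and $\kappa$ may be taken as small as we wish.

\begin{theorem}\label{thm:lower}
There is $c=c(d,s,\Lambda)>0$ such that, for all $T$ and $\epl$ and all estimators $b^*,\Sigma^*$, even those that use $\epl$,
\[
\sup\E\|b^*(Y)-b\|_2^2\ge cr_b^2,\qquad\sup\E\|\Sigma^*(Y)-\Sigma\|_2^2\ge cr_\Sigma^2 .
\]
The suprema are over $\theta\in\Theta$ and its $\epl$-perturbations. They may be restricted to continuous adapted processes $Y$ with $\sup_t|Y(t)-X(t)|\le\epl$ almost surely.
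\end{theorem}

Homogenization theorems compare laws on bounded time intervals, and do not directly provide a coupling on all of $[0,T]$. The next result shows that none is needed.

\begin{theorem}\label{thm:multi}
The same estimators satisfy \eqref{eq:upper} in each of the following cases.
\begin{enumerate}
\item The process $Y$ is continuous and adapted to a filtration $(\mathcal G_t)$, and $T^{-1}\sum_{k<T}\E\mathcal W_k^2\le\epl^2$. Here $\mathcal W_k$ is the $2$-Wasserstein distance on $L^2(0,1;\R^d)$ between the law of $Y(k+\cdot)$ given $\mathcal G_k$ and the law of the solution of \eqref{eq:SDE} with coefficients $\theta\in\Theta$ started at $Y(k)$.
\item The process $Y$ solves, with any initial law,
\begin{equation}\label{eq:langevin}
\mathrm dY=-\nabla_xV(Y,Y/\epl)\dd t-\epl^{-1}\nabla_yV(Y,Y/\epl)\dd t+\sqrt{2\sigma}\dd W,
\end{equation}
with $V\in C^\infty(\mathbb T^d\times\mathbb T^d)$, and $\theta$ is the pair of homogenized coefficients. Here $\Lambda$ is so large that $\theta\in\Theta$, $|V|\le\Lambda$ and $\Lambda^{-1}\le\sigma\le\Lambda$, and $C$ may also depend on $V$ and $\sigma$.
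\end{enumerate}
\end{theorem}

In both cases the estimators are consistent as $\epl\to0$ and $T\to\infty$ at any relative speed. We do not claim that the rates are optimal within the particular model \eqref{eq:langevin}, whose structure could be exploited.

\begin{remark}
There is a critical horizon $T_*=\epl^{-(2s-2+d)/(s+1)}$. For $T\le T_*$ the drift is learned at the same rate as from exact data, whatever the fine scales are. For $T\ge T_*$ further data improve neither worst-case rate. The mixed term in $r_\Sigma$ arises because a change of size $\mu$ in $\Sigma$ can be hidden in a tube of width $\epl$ at an entropy cost of order $\mu^4T/\epl^2$. The term $T^{-s/(d-2)}$ accounts for regions that the path never visits.
\end{remark}

\subsection{The Case of a Constant Diffusion Coefficient}\label{sec:const}

Let $d=1$ and fix $T,\Sb>0$. Let $\mathcal C(\epl)$ consist of the following models. The process $X$ solves \eqref{eq:SDE} with $X(0)=0$, a constant $\Sigma\in[\Sb/2,\Sb]$, and a drift, not necessarily periodic, with $|b(0)|+\operatorname{Lip}(b)\le\Lambda$. The observation is any $Y$ with $\|Y-X\|_T\le\epl$ almost surely. Let $\mathcal N$ be a standard normal variable, and put
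\[
r(\epl,z)=\Big(\frac{8z\,\Sb^{3/2}\epl}{\sqrt T}\Big)^{1/2},\qquad
\delta_*(\epl,z)=\frac\epl z\sqrt{\frac T\Sb},\qquad z_\epl=\sqrt{2\log\log(1/\epl)} .
\]

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item For every $z>0$,
\[
\lim_{\epl\to0}\ \inf_{\Sigma^*}\ \sup_{\mathcal C(\epl)}\ \max_\pm\ \P\big(\pm(\Sigma^*(Y)-\Sigma)\ge r(\epl,z)\big)=\P(\mathcal N>z),
\]
where the infimum is over all estimators. The limit is attained by $\widehat\Sigma^\delta_{\exp}$ with $\delta=\delta_*(\epl,z)$.
\item Let $\gamma\in(0,1)$. There is an estimator $\Sigma^*$ that does not depend on $\epl$ and satisfies
\[
\limsup_{\epl\to0}\ \sup_{\mathcal C(\epl)}\P\big(|\Sigma^*(Y)-\Sigma|>(1+\gamma)\,r(\epl,z_\epl)\big)\le\gamma .
\]
Conversely, every estimator that does not depend on $\epl$ satisfies
\[
\limsup_{\epl\to0}\ \sup_{\mathcal C(\epl)}\P\big(|\Sigma^*(Y)-\Sigma|>(1-\gamma)\,r(\epl,z_\epl)\big)\ge\tfrac12 .
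\]
\end{enumerate}
\end{theorem}

The moving average estimator \eqref{eq:ma} reaches the error probability in (i) with a radius less than $7.5\%$ larger; see Remark \ref{rem:ma}.

\section{Error Bounds for the Estimators}\label{sec:upper}

We compare $Y$ with a reference process $X$. All probabilistic estimates concern $X$ alone, and the passage from $X$ to $Y$ is deterministic. To cover Theorems \ref{thm:upper} and \ref{thm:multi} together, we use only the following properties.

\begin{assumption}\label{as}
The process $X$ is adapted to a filtration $(\F_t)$ and continuous on each $[k,k+1)$. There are $\Gamma=\Gamma(d,s,\Lambda)\ge1$, $\theta\in\Theta$ and $\epl_X\ge0$ such that, for $k\le u<t<k+1$:
\begin{enumerate}
\item the law of $X(t)$ modulo $\Z^d$ given $\F_u$ has a density that is at most $\Gamma(t-u)^{-d/2}$, and at least $1/\Gamma$ if $t-u\ge1/2$;
\item $\E[|X(t)-X(u)|^2\mid\F_u]\le\Gamma(t-u)$;
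\item $|\E[D_u(X;\theta_\delta)\mid\F_u]|\le\epl_X/\sqrt\delta$ whenever $u+\delta<k+1$.
\end{enumerate}
\end{assumption}

Until Section \ref{sec:proofs} this assumption is in force, $\delta=\delta(h)$, and all cubes have side in $[h,1/4]$. Constants $C,c$ depend only on $d,s,\Lambda,\kappa$, and $C_m$ also on the integer $m\ge1$. By scaling, every $p\in\mathcal P_Q$ satisfies
\begin{equation}\label{eq:poly}
\sup_Q|p|+h_Q\sup_Q|\nabla p|\le C\|p\|,\qquad|Q|^{-1}\int_Q\psi_Q|p|^2\ge c\|p\|^2 .
\end{equation}

\subsection{Ergodic Properties}

For an offset $v\in[0,1)$ consider the grid
\[
u_{k,i}=k+\tfrac12+(i+v)\delta,\qquad0\le k<T,\quad0\le i<1/(4\delta).
\]
It has $n=T/(4\delta)$ points, and the corresponding windows do not overlap. The operator $\Av$ is the mean over $v$ of the averages over these grids. By Jensen's inequality, moment bounds that hold uniformly in $v$ therefore pass to $\Av$.

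\begin{lemma}\label{lem:occ}
Fix $v$ and $Q$, and let $N_k=4\delta|Q|^{-1}\sum_i\one_{3Q}(X(u_{k,i}))$. Then $\E[N_k\mid\F_k]\le C$. If $a_k$ is $\F_{k+1}$-measurable and $|a_k|\le N_k$, then
\begin{equation}\label{eq:ros}
\E\Big|\frac1T\sum_{k<T}\big(a_k-\E[a_k\mid\F_k]\big)\Big|^{2m}\le C_m(h_0/h_Q)^{\kappa m}.
\end{equation}
In particular, the number $\nu_Q$ of grid times at which $X\in Q$ satisfies $\|\nu_Q\|_{L^m}\le C_mn|Q|$.
\end{lemma}

\begin{proof}
The first bound follows from Assumption \ref{as}(i), because $u_{k,i}\ge k+1/2$. Write $\ell=h_Q$. Given $\F_{u_{k,i}}$, the terms of $N_k$ with index at least $i$ have total expectation at most
\[
C\ell^{-d}\Big(\delta+\int_0^1\min\{1,\ell^dt^{-d/2}\}\dd t\Big)\le C\ell^{-\kappa}.
\]
Indeed $\delta\le\ell^2$, and the integral is of order $\ell$, $\ell^2\log(1/\ell)$ and $\ell^2$ for $d=1$, $d=2$ and $d\ge3$, respectively. Expanding $N_k^m$ over ordered indices and conditioning successively gives $\E[N_k^m\mid\F_k]\le C_m\ell^{-\kappa(m-1)}$.

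For martingale differences $d_k$, the Burkholder--Rosenthal inequality \cite{Bu} states that
\[
\E\Big|\sum d_k\Big|^{2m}\le C_m\E\Big(\sum\E[d_k^2\mid\F_k]\Big)^m+C_m\sum\E|d_k|^{2m}.
\]
It bounds the left side of \eqref{eq:ros} by $C_m(x^m+x^{2m-1})$, where $x=\ell^{-\kappa}/T=(h_0/\ell)^\kappa\le1$. The last claim follows by taking $a_k=N_k$.
\end{proof}

Call $Q$ \emph{regular} if $|Q|^{-1}\Av\one_{3Q}(X(u))\le K/2$ and $\|M_Q(X)^{-1}\|\le K/2$.

\begin{lemma}\label{lem:design}
The constants $R,c_0,K$ can be chosen so that, for all $m$,
\[
\P(Q\text{ is not regular})\le C_m(h_0/h_Q)^m.
\]
\end{lemma}

\begin{proof}
Let $\overline M$ be obtained from $M_Q(X)$ by conditioning the contribution of each interval $[k,k+1)$ on $\F_k$. Let $J_\infty(z)(\beta,S)=(\beta,S+\operatorname{sym}(z\otimes\beta))$. Then $J(z)=J_\infty(z)$ for $|z|\le R$, and $|J(z)|\le C(1+|z|)$ uniformly in $R\ge1$. Hence $|J(z)-J_\infty(z)|\le C|z|^2/R$.

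Given $p=(p_1,p_2)\in\mathcal P_Q$, take $q=(p_1,p_2/\Gamma)$. Suppose that $x=X(u)\in\frac12Q$. By Assumption \ref{as}(ii) and \eqref{eq:poly},
\begin{multline*}
\E\Big[q(x)\cdot\int_0^1J(\zeta_u(t))p(X(u+t\delta))\dd t\ \Big|\ \F_u\Big]\\
=|p_1(x)|^2+\Gamma^{-1}|p_2(x)|^2+\Gamma^{-1}p_2(x):(\bar\zeta\otimes p_1(x))+O\big((R^{-1}+\sqrt{c_0})\|p\|^2\big),
\end{multline*}
where $\bar\zeta=\int_0^1\E[\zeta_u(t)\mid\F_u]\dd t$ and the implicit constant does not depend on $R$ or $c_0$. Since $|\bar\zeta|^2\le\Gamma$, the three explicit terms sum to at least $|p(x)|^2/(2\Gamma)$. Multiply by $\psi_Q(x)/|Q|$ and integrate against the law of $X(u)$ given $\F_k$, whose density lies between $1/\Gamma$ and $2^{d/2}\Gamma$. Using \eqref{eq:poly} we obtain
\[
\langle q,\overline Mp\rangle\ge\big(c-CR^{-1}-C\sqrt{c_0}\big)\|p\|^2 .
\]
Choose $R$ large, and then $c_0$ small with $2R\sqrt{c_0}\le1/8$. As $\|q\|\le\|p\|$, it follows that $\|\overline Mp\|\ge c_1\|p\|$ for a constant $c_1>0$.

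For a fixed offset, each entry of $M_Q(X)$ in an orthonormal basis has the form $CT^{-1}\sum_ka_k$ with $|a_k|\le N_k$. By Lemma \ref{lem:occ} and Markov's inequality, outside an event of probability $C_m(h_0/h_Q)^{\kappa m}$ we have $\|M_Q(X)-\overline M\|\le c_1/2$ and $|Q|^{-1}\Av\one_{3Q}(X(u))\le3^d2^{d/2}\Gamma+1$. Take $K$ large and recall that $m$ is arbitrary.
\end{proof}

\subsection{Preliminary Results}

Define $G_Q(Y)\in\mathcal P_Q$ by
\[
\langle q,G_Q(Y)\rangle=|Q|^{-1}\Av\big[(\psi_Qq)(Y(u))\cdot D_u(Y;\theta_\delta)\big].
\]
Let $\widetilde G_Q$ be defined as $G_Q(X)$, with $D_u$ replaced by $D_u-\E[D_u\mid\F_u]$. Note that $|D_u(\,\cdot\,;\theta_\delta)|\le C$ for every path. The next lemma shows that the total stochastic error concentrates. This is why adaptation to $\epl$ is free in Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:noise}
Let $\mathcal S(h)=\sum_{Q:\,h_Q\ge h}|Q|\,\|\widetilde G_Q\|^2$. There is $C_1=C_1(d,s,\Lambda)$ such that
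\[
\sum_{h\ge h_0}\E\big(\mathcal S(h)-4C_1h^{2s}\big)_+\le Ch_0^{2s}.
\]
\end{lemma}

\begin{proof}
Fix an offset, list the grid as $u_1<\dots<u_n$, and consider the cubes of a given side $\ell$. The grid version of $n|Q|\widetilde G_Q$ is the terminal value of a martingale $\mathfrak m_Q(j)=\sum_{i\le j}d_{Q,i}$ with $\|d_{Q,i}\|\le C\one_Q(X(u_i))$. We have
\[
\sum_Q\|\mathfrak m_Q(n)\|^2=\sum_i\sum_Q\|d_{Q,i}\|^2+2\sum_i\sum_Q\langle\mathfrak m_Q(i-1),d_{Q,i}\rangle .
\]
For each $i$ at most one cube contributes. So the first sum is at most $Cn$, and the second is a martingale with quadratic variation at most $C\sum_Q\nu_Q\max_j\|\mathfrak m_Q(j)\|^2$. By Lemma \ref{lem:occ} and the Burkholder--Davis--Gundy inequality, both $\nu_Q$ and $\max_j\|\mathfrak m_Q(j)\|^2$ have $L^m$ norms at most $C_mn\ell^d$. The same inequality then bounds the $L^m$ norm of the second sum by $C_m(\ell^{-d}n^2\ell^{2d})^{1/2}=C_mn\ell^{d/2}$. Divide by $n^2\ell^d$ and average over the offset. This gives
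\[
\sum_{h_Q=\ell}|Q|\,\|\widetilde G_Q\|^2\le C_1\frac\delta{T\ell^d}\big(1+\ell^{d/2}Z_\ell\big),\qquad Z_\ell\ge0,\quad\|Z_\ell\|_{L^m}\le C_m .
\]
Summing over dyadic $\ell\ge h$ yields $\mathcal S(h)\le2C_1\rho_hh^{2s}(1+h^{d/2}Z)$, where $\|Z\|_{L^m}\le C_m$ and $\rho_h=\delta/(Th^{2s+d})$. By \eqref{eq:delta}, $\rho_h\le\min\{1,(h_1/h)^{2s-2+d}\}$, and hence $\rho_hh^{d/2}\le h_1^{d/2}$. Therefore
\[
\E\big(\mathcal S(h)-4C_1h^{2s}\big)_+\le2C_1\E\big(h_1^{d/2}Z-1\big)_+\le C_mh_1^{md/2}.
\]
There are $O(\log T)$ values of $h$, so a large $m$ gives the claim.
\end{proof}

We now turn to the perturbation $\xi=Y-X$. Put
\[
e_u^2=|\xi(u)|^2+|\xi(u+\delta)|^2+\int_0^1|\xi(u+t\delta)|^2\dd t,\qquad
w_Q=\frac{\Av\big[(\one_Q(X(u))+\one_Q(Y(u)))\,e_u^2\big]}{\delta|Q|}.
\]
For any family of disjoint cubes,
\begin{equation}\label{eq:budget}
\sum_Q|Q|\,w_Q\le24\|\xi\|_T^2/\delta .
\end{equation}

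\begin{lemma}\label{lem:pert}
With $n_*=\min\{n_Q(X),n_Q(Y)\}$,
\begin{equation}\label{eq:stab}
\|M_Q(Y)-M_Q(X)\|+\|G_Q(Y)-G_Q(X)\|\le C\big(\sqrt{n_*w_Q}+w_Q\big).
\end{equation}
Moreover, there is $c_2>0$ such that every regular cube with $w_Q\le c_2$ is accepted. On every accepted cube,
\begin{equation}\label{eq:G}
\|G_Q(Y)\|\le\|\widetilde G_Q\|+C\big(\sqrt{w_Q}+w_Q+\epl_X/\sqrt\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $\|p\|=\|q\|=1$. Without changing $M_Q$, multiply $p$ by a cutoff that equals $1$ on $\frac34Q$ and vanishes outside $Q$. Then $p$, $\psi_Qq$ and $\theta_\delta$ are bounded functions on $\R^d$ with Lipschitz constants at most $C/h_Q\le C/\sqrt\delta$. The functions $\varphi$ and $J$ are bounded and Lipschitz. Hence the integrands for $X$ and for $Y$ differ by at most $C\min\{1,e_u/\sqrt\delta\}$, and both vanish unless $X(u)$ or $Y(u)$ lies in $\frac12Q$.

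Consider such a time $u$. If $e_u\le\sqrt\delta$, then both points lie in $Q$. By the Cauchy--Schwarz inequality these times contribute at most $C\sqrt{n_*w_Q}$. At the other times $1\le e_u^2/\delta$, so they contribute at most $Cw_Q$. This proves \eqref{eq:stab}. The same distinction gives
\begin{equation}\label{eq:counts}
n_Q(Y)\le|Q|^{-1}\Av\one_{3Q}(X(u))+w_Q,\qquad|Q|^{-1}\Av\one_{\frac12Q}(X(u))\le n_Q(Y)+w_Q .
\end{equation}
If $Q$ is regular and $w_Q$ is small, then $n_Q(Y)\le K$ and $\|M_Q(Y)-M_Q(X)\|\le1/K$, so $Q$ is accepted. If $Q$ is accepted, then Assumption \ref{as}(iii) and \eqref{eq:counts} give
\[
\|G_Q(X)-\widetilde G_Q\|\le C(K+w_Q)\min\{1,\epl_X/\sqrt\delta\}.
\]
Together with \eqref{eq:stab}, this proves \eqref{eq:G}.
\end{proof}

\begin{proposition}\label{prop:main}
There are $K'=K'(d,s,\Lambda)$ and a random variable $\Xi$, which does not involve $Y$ and satisfies $\E\Xi^2\le Ch_0^{2s}$, such that for all $Y$ and all $h$
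\[
\max\big\{\sqrt\delta\,\|\widehat b_h-b\|_2,\ \|\widehat\Sigma_h-\Sigma\|_2\big\}\le K'h^s+C\,\frac{\|Y-X\|_T+\epl_X}{\sqrt\delta}+\Xi .
\]
\end{proposition}

\begin{proof}
By Taylor's theorem there is $p_Q\in\mathcal P_Q$ with $\sup_Q|\theta_\delta-p_Q|\le C(\sqrt\delta\,h_Q^{s-1}+h_Q^s)\le Ch_Q^s$. On an accepted cube,
\[
M_Q(Y)(\widehat p_Q-p_Q)=v_Q(Y)-M_Q(Y)p_Q=G_Q(Y)+O\big(n_Q(Y)h_Q^s\big).
\]
We apply \eqref{eq:G}. The final projection does not increase the error and makes it bounded, so the term $w_Q^2$ can be dropped. Thus $\widehat\theta_h=(\sqrt\delta\,\widehat b_h,\widehat\Sigma_h)$ satisfies, on an accepted leaf,
\begin{equation}\label{eq:leaf}
|Q|^{-1}\int_Q|\widehat\theta_h-\theta_\delta|^2\le C\big(h_Q^{2s}+\|\widetilde G_Q\|^2+w_Q+\epl_X^2/\delta\big).
\end{equation}
A leaf that is not accepted has side $1/4$, and then \eqref{eq:leaf} is trivial.

It remains to sum $|Q|h_Q^{2s}$ over the leaves. Those of side $h$ contribute at most $h^{2s}$. Any other leaf $Q$ has a child $Q'$ that is not accepted. By Lemma \ref{lem:pert}, either $w_{Q'}>c_2$ or $Q'$ is not regular. In the first case $|Q|h_Q^{2s}\le C|Q'|w_{Q'}$, and \eqref{eq:budget} applies because these children are disjoint. The second case contributes at most $C\mathcal B(h)$, where $\mathcal B(h)$ is the sum of $|Q'|h_{Q'}^{2s}$ over all non-regular cubes of side at least $h$. By Lemma \ref{lem:design},
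\[
\E\mathcal B(h)\le C\sum_{\ell\ge h\text{ dyadic}}\ell^{2s}(h_0/\ell)^{2s+1}\le Ch_0^{2s}\,\frac{h_0}h .
\]
Summing \eqref{eq:leaf} over the leaves now gives
\[
\|\widehat\theta_h-\theta_\delta\|_2^2\le C\Big(h^{2s}+\mathcal S(h)+\mathcal B(h)+\frac{\|\xi\|_T^2+\epl_X^2}\delta\Big),
\]
with a constant that does not depend on $\kappa$. Take $\Xi^2=C\sum_{h\ge h_0}[\mathcal B(h)+(\mathcal S(h)-4C_1h^{2s})_+]$ and use Lemma \ref{lem:noise}.
\end{proof}

\subsection{Proof of the Upper Bounds}\label{sec:proofs}

We use the Gaussian bounds
\begin{equation}\label{eq:aronson}
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad0<t\le1,
\end{equation}
for transition densities on $\R^d$. They hold for generators $\operatorname{div}(\Sigma\nabla)+\beta\cdot\nabla$ with bounded coefficients and uniformly elliptic $\Sigma$ \cite{Ar}. They also hold for generators $\sigma\varrho^{-1}\operatorname{div}(\varrho\nabla)$ with $\sigma$ and $\varrho$ between positive constants \cite{SC}. In both cases $C$ depends only on $d$ and on these bounds. Summing over translates and integrating, \eqref{eq:aronson} implies Assumption \ref{as}(i) and (ii).

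\begin{proof}[Proof of Theorem \ref{thm:upper}]
A solution of \eqref{eq:SDE} satisfies \eqref{eq:aronson}, with $\beta=b-\operatorname{div}\Sigma$. It therefore satisfies Assumption \ref{as} with $\epl_X=0$. We prove \eqref{eq:upper} whenever that assumption and \eqref{eq:pert} hold with $\epl_X=O(\epl)$.

Suppose that in \eqref{eq:lepski} we have $\|\widehat f_h-f\|_2\le a(h)+e(h)$ for all $h$, with $e$ nonincreasing. Then $A(h)\le2e(h)$. The distance $\|\widehat f_{\widehat h}-\widehat f_h\|_2$ is at most $A(\widehat h)+2a(h)$ if $\widehat h\le h$, and at most $A(h)+2a(\widehat h)$ otherwise. In both cases it is at most $2A(h)+4a(h)$. Hence
\[
\|\widehat f_{\widehat h}-f\|_2\le5\min_h\{a(h)+e(h)\}.
\]
Since $\delta(h)$ is nondecreasing, Proposition \ref{prop:main} gives, for every dyadic $h\in[h_0,1/4]$,
\[
\big(\E\|\widehat\Sigma-\Sigma\|_2^2\big)^{1/2}\le C\Big(h^s+\frac\epl h+\frac\epl{\sqrt{Th^{2s+d}}}\Big).
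\]
Take the smallest dyadic $h\ge\max\{h_0,\epl^{1/(s+1)},(\epl^2/T)^{1/(4s+d)}\}$. The right side is then at most $Ch^s$.

For $h\ge h_1$ we have $\delta(h)\ge c_0h^2/2$. Dividing the bound of Proposition \ref{prop:main} by $\sqrt\delta$, we obtain in the same way
\[
\big(\E\|\widehat b-b\|_2^2\big)^{1/2}\le C\big(h^{s-1}+\epl h^{-2}+h_0^sh^{-1}\big).
\]
Take the smallest dyadic $h\ge\max\{h_1,\epl^{1/(s+1)}\}$. If either choice of $h$ exceeds $1/4$, the corresponding claim is trivial because the estimators are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
(i) Enlarge the space by independent uniform variables $U_0,U_1,\dots$. Optimal couplings can be selected measurably \cite[Corollary 5.22]{Vi}. We can thus construct $X$ on $[k,k+1)$, measurably with respect to $\mathcal G_{k+1}\vee\sigma(U_k)$, so that given $\mathcal G_k$ it solves \eqref{eq:SDE} from $Y(k)$ and is optimally coupled with $Y$ on that interval. Then \eqref{eq:pert} holds. For $k\le t<k+1$ let $\F_t$ be generated by $\mathcal G_k$, by $U_0,\dots,U_{k-1}$ and by $X$ on $[k,t]$. In this filtration $X$ is, on each $[k,k+1)$, a Markov process with the transition law of \eqref{eq:SDE}. So Assumption \ref{as} holds with $\epl_X=0$.

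(ii) Take $X=Y$. Its generator is $\mathcal L^\epl=\sigma\varrho^{-1}\operatorname{div}(\varrho\nabla)$ with $\varrho(x)=e^{-V(x,x/\epl)/\sigma}$, so \eqref{eq:aronson} holds uniformly in $\epl$. To check Assumption \ref{as}(iii) we use perturbed test functions \cite{BLP,DDP}. On functions of $(x,y)=(x,x/\epl)$ we have $\mathcal L^\epl=\epl^{-2}\mathcal L_0+\epl^{-1}\mathcal L_1+\mathcal L_2$, with
\begin{gather*}
\mathcal L_0=\sigma\Delta_y-\nabla_yV\cdot\nabla_y,\qquad\mathcal L_2=\sigma\Delta_x-\nabla_xV\cdot\nabla_x,\\
\mathcal L_1=2\sigma\nabla_x\cdot\nabla_y-\nabla_yV\cdot\nabla_x-\nabla_xV\cdot\nabla_y .
\end{gather*}
Let $\Phi$ be the smooth centered periodic solution of $\mathcal L_0\Phi=\nabla_yV$. For $F=F(x)$ put $F_1=\Phi\cdot\nabla F$. The homogenized generator $\mathcal LF=b\cdot\nabla F+\Sigma:\nabla^2F$ is the mean of $\mathcal L_1F_1+\mathcal L_2F$ with respect to the probability measure proportional to $e^{-V(x,y)/\sigma}\dd y$. Hence the equation $\mathcal L_0F_2=\mathcal LF-\mathcal L_1F_1-\mathcal L_2F$ has a solution that is linear in $\nabla F$ and $\nabla^2F$, with smooth periodic coefficients. The function $F^\epl=F+\epl F_1+\epl^2F_2$ satisfies
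\[
\mathcal L^\epl F^\epl-\mathcal LF=\epl(\mathcal L_1F_2+\mathcal L_2F_1)+\epl^2\mathcal L_2F_2 .
\]
The two terms on the right involve at most three and four derivatives of $F$, respectively. For $F=\varphi((\cdot-X(u))/\sqrt\delta)$ and $\epl\le\sqrt\delta$ we get
\[
|F^\epl-F|+\delta\,|\mathcal L^\epl F^\epl-\mathcal LF|\le C_V\epl/\sqrt\delta .
\]
Dynkin's formula for $F^\epl$ gives Assumption \ref{as}(iii) with $\epl_X=2C_V\epl$. For $\epl>\sqrt\delta$ the same holds, after enlarging $C_V$, because $D_u$ is bounded.
\end{proof}

\section{Optimality of the Estimators}\label{sec:opt}

\subsection{Proof of the Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to obtain each term of $r_b$ and $r_\Sigma$ separately. Each step specifies a number $h^*\le1$, and we take $h=1/(8\lceil1/h^*\rceil)\in[h^*/16,h^*]$. The constant $\alpha\in(0,1)$ is small and depends only on $d,s,\Lambda$. In Steps 1--3 we take $X(0)=0$, and $P_0$ is the law of $\sqrt2W$.

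\emph{Step 1: the terms that do not depend on $T$.} Let $h^*=\epl^{1/(s+1)}$ and $\Psi(x)=x+\alpha h^{s+1}\sin(2\pi x/h)$. Put
\[
\Sigma(x)=\operatorname{diag}\big(\Psi'(x_1)^{-2},1,\dots,1\big),\qquad b(x)=-\Psi''(x_1)\Psi'(x_1)^{-3}\,\mathbf e_1 .
\]
Then $\|b\|_{C^{s-1}}+\|\Sigma-I\|_{C^s}\le C\alpha$, so $(b,\Sigma)\in\Theta$. Also $\|b\|_2\ge c\alpha h^{s-1}$ and $\|\Sigma-I\|_2\ge c\alpha h^s$. By It\^o's formula, $Y=(\Psi(X_1),X_2,\dots,X_d)$ equals $\sqrt2W$, and $|Y-X|\le\epl$. The same data arise from $(0,I)$ without perturbation. By the triangle inequality, the errors for one of the two parameters are at least $ch^{s-1}$ and $ch^s$, respectively.

For the remaining steps, divide $\mathbb T^d$ into cubes $Q$ of side $h$, and set $g_\omega=\alpha\sum_Q\omega_Q\psi_Q$ for $\omega\in\{0,1\}^{h^{-d}}$. Then $0\le g_\omega\le\alpha$, and $\|h^tg_\omega\|_{C^t}\le C\alpha$ for $t\in\{s-1,s\}$. Let $P_\omega$ be the law of the data. The worst-case mean square $L^2$ error for estimating $g_\omega$ is at least $c\alpha^2$ under either of the following conditions \cite[Lemma 2.9, Theorems 2.5 and 2.12]{Ts}:
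\begin{enumerate}[label=(\alph*)]
\item $\mathrm{KL}(P_\omega\|P_0)\le h^{-d}/200$ for all $\omega$ (Fano's method);
\item $\mathrm{TV}(P_\omega,P_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one place (Assouad's lemma).
\end{enumerate}
We also use F\"ollmer's entropy bound \cite{Le}: if $Y=\sqrt2W+\int_0^\cdot\beta\dd t$ with $\beta$ adapted, then
\begin{equation}\label{eq:follmer}
\mathrm{KL}(\operatorname{Law}(Y)\|P_0)\le\frac14\E\int_0^T|\beta|^2\dd t .
\end{equation}

\emph{Step 2: the classical drift term.} Let $h^*=h_1$, $b=h^{s-1}g_\omega\mathbf e_1$, $\Sigma=I$ and $Y=X$. By \eqref{eq:follmer} the entropy is at most $\alpha^2Th^{2s-2}\le\alpha^2h^{-d}$. So (a) holds and gives the error $ch^{s-1}$.

\emph{Step 3: the mixed term.} Let $h^*=(\epl^2/T)^{1/(4s+d)}$, $g=h^sg_\omega$ and $\mu=\alpha h^s$. Take $b=0$ and $\Sigma=\operatorname{diag}((1+g)^2,1,\dots,1)$. We absorb the excess noise in a hidden variable $z\in(-1,1)$, defined by $z(0)=0$ and
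\[
\mathrm dz=\frac{\sqrt2}\epl\,g(X)\dd W_1-\frac{4\mu^2}{\epl^2}\,f(z)\dd t,\qquad f(z)=\frac z{1-z^2}.
\]
The function $U(z)=-\log(1-z^2)\ge0$ satisfies $U'=2f$ and $0\le U''\le2+6f^2$. The drift of $U(z(t))$ is therefore
\[
\frac{g(X)^2}{\epl^2}U''(z)-\frac{8\mu^2}{\epl^2}f(z)^2\le\frac{2\mu^2}{\epl^2}\big(1-f(z)^2\big).
\]
By localization and Fatou's lemma, $z$ never reaches $\pm1$, and $\E\int_0^Tf(z)^2\dd t\le T$. The process $Y=X-\epl z\mathbf e_1$ stays within $\epl$ of $X$ and satisfies
\[
\mathrm dY=\sqrt2\dd W+\frac{4\mu^2}\epl f(z)\,\mathbf e_1\dd t .
\]
By \eqref{eq:follmer} its entropy is at most $4\mu^4T/\epl^2\le4\alpha^4h^{-d}$, so (a) holds. Since $g=\sqrt{\Sigma_{11}}-1$ is a Lipschitz function of $\Sigma_{11}\ge1$, the error for $\Sigma$ is at least $ch^s$.

\emph{Step 4: unvisited regions, $d\ge3$.} Let $h^*=c'T^{-1/(d-2)}$, $b=0$, $\Sigma=(1+h^sg_\omega)I$ and $Y=X$, with $X(0)$ uniform on the unit cube. By \eqref{eq:aronson} and the Markov property, the density of $X(t)$ modulo $\Z^d$ is bounded uniformly in $t$ and $\omega$. Let $\tau$ be the hitting time of a closed cube $Q$. After $\tau$, the process stays in $3Q$ for a time $ch^2$ with conditional probability at least $1/2$. Hence
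\[
\tfrac12ch^2\,\P(\tau\le T)\le\E\int_0^{T+1}\one_{3Q}(X(t))\dd t\le CTh^d,
\]
and $\P(\tau\le T)\le1/2$ if $c'$ is small. Solutions whose words differ only at $Q$ coincide until $\tau$. So (b) holds and gives the error $ch^s$.
\end{proof}

\begin{remark}
One cannot adapt to both $s$ and $\epl$. The process $X$ of Step 1 is an exact solution with coefficients of regularity $s$. It is also an $\epl$-perturbation of $(0,I)$, which has every regularity $s'>s$. An estimator that is consistent as $T\to\infty$ under the first reading has limiting error at least $c\epl^{s/(s+1)}$ under the second. This is much larger than $\epl^{s'/(s'+1)}$ for small $\epl$.
\end{remark}

\subsection{Proof of the Exact Constants}

We work in the setting of Section \ref{sec:const}, with the inner product associated with $\|\cdot\|_T$. Let $\mathcal KY=Z_{\exp}$ and $H=\mathrm{Id}-\mathcal K$, and abbreviate $\widehat\Sigma^\delta(Y)=\widehat\Sigma^\delta_{\exp}(Y)=\|HY\|_T^2/\delta$. The operators $\mathcal K$ and $H$ are contractions, being compressions of the Fourier multipliers $1/(1+i\omega\delta)$ and $i\omega\delta/(1+i\omega\delta)$. Expanding the square,
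\begin{equation}\label{eq:quad}
|\widehat\Sigma^\delta(Y)-\widehat\Sigma^\delta(X)|\le\frac{2\epl}\delta\|H^*HX\|_T+\frac{\epl^2}\delta .
\end{equation}
Put $\mathfrak b(\delta)=\epl\sqrt{2\Sb/\delta}$ and $\tau(\delta)=\Sb\sqrt{2\delta/T}$. The width $\delta_*=\delta_*(\epl,z)$ satisfies
\begin{equation}\label{eq:balance}
\mathfrak b(\delta_*)=z\,\tau(\delta_*)=\tfrac12r(\epl,z).
\end{equation}

\begin{lemma}\label{lem:clean}
The following statements hold uniformly in $b$ and $\Sigma$.
\begin{enumerate}
\item As $\delta\to0$, $(\widehat\Sigma^\delta(X)-\Sigma)/(\Sigma\sqrt{2\delta/T})$ converges in law to $\mathcal N$.
\item As $\delta\to0$, $\|H^*HX\|_T^2/\delta\to\Sigma/2$ in probability.
\item Let $\alpha\in(0,1)$ and $\delta_j=(1+\alpha)^{-j}$. There is $j_0\ge3$ such that, with probability at least $1-\alpha$,
\[
|\widehat\Sigma^{\delta_j}(X)-\Sigma|\le(1+\alpha)\sqrt{2\log j}\;\tau(\delta_j)\le\Sb\qquad\text{for all }j\ge j_0 .
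\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $HX=U+\delta\mathcal K\beta$, where $\beta(t)=b(X(t))$ and $U(t)=\sqrt{2\Sigma}\int_0^te^{-(t-u)/\delta}\dd W(u)$. The covariance of $U$ is $\Sigma\delta(e^{-|t-u|/\delta}-e^{-(t+u)/\delta})$, so its covariance operator has norm $O(\delta^2)$. Thus $\|U\|_T^2/\delta=\sum_i\mu_ig_i^2$, with independent standard normal $g_i$ and
\[
0\le\mu_i\le C\delta,\qquad\sum\mu_i=\Sigma+O(\delta),\qquad2\sum\mu_i^2\sim2\Sigma^2\delta/T,\qquad2\sum\mu_i^2\le\tau(\delta)^2 .
\]
By Lindeberg's theorem, (i) holds with $\|U\|_T^2/\delta$ in place of $\widehat\Sigma^\delta(X)$. Furthermore,
\begin{equation}\label{eq:driftpart}
\widehat\Sigma^\delta(X)-\|U\|_T^2/\delta=2\langle\mathcal K^*U,\beta\rangle+\delta\|\mathcal K\beta\|_T^2 .
\end{equation}
The functions $\mathcal K^*U/\sqrt\delta$ have bounded mean square norm, and their inner product with a fixed function has variance $O(\delta)$. The laws of $\beta$ are tight in $L^2(0,T)$, because $|\beta(0)|\le\Lambda$ and $\E|\beta(t)-\beta(u)|^2\le C|t-u|$. Approximating $\beta$ by a finite-dimensional projection shows that \eqref{eq:driftpart} is $o_\P(\sqrt\delta)$. This proves (i).

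A direct computation gives
\[
H^*U(t)=\sqrt{\Sigma/2}\int_0^T\Big(\operatorname{sgn}(t-u)e^{-|t-u|/\delta}+e^{-(2T-t-u)/\delta}\Big)\dd W(u).
\]
So $\|H^*U\|_T^2/\delta$ has mean $\Sigma/2+o(1)$. It is a nonnegative Gaussian quadratic form with eigenvalues $O(\delta)$, and thus has variance $O(\delta)$. Since $\|H^*HX-H^*U\|_T\le\delta\|\beta\|_T$, (ii) follows.

For (iii) we use the inequality of \cite[Lemma 1]{LaM},
\[
\P\Big(\Big|\sum\mu_i(g_i^2-1)\Big|>2\Big(x\sum\mu_i^2\Big)^{1/2}+2x\max_i\mu_i\Big)\le2e^{-x},
\]
with $x=(1+\alpha)\log j$. These probabilities are summable in $j$. Outside the exceptional events, $\|U\|_T^2/\delta_j$ is within $\sqrt{2(1+\alpha)\log j}\,\tau(\delta_j)+O(\delta_j\log j)$ of $\Sigma$. If in addition $\|\beta\|_T\le C_\alpha$, which has probability at least $1-\alpha/2$, then \eqref{eq:driftpart} is $O(\tau(\delta_j))$ for all these $j$. Since $\sqrt{1+\alpha}<1+\alpha$, a large $j_0$ gives (iii).
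\end{proof}

For the lower bounds we take $b=0$. Expand $W=\sum_kg_k\phi_k/\omega_k$, where $\omega_k=(k-\frac12)\pi/T$, $\phi_k(t)=\sqrt{2/T}\sin(\omega_kt)$, and the $g_k$ are independent standard normal variables. From now on $P_0$ is the law of $\sqrt{2\Sb}\,W$. Given $\epl$ and $z$, define $\eta\in(0,1)$ by $\Sb(1-\eta)^2=\Sb-r(\epl,z)$, and put
\begin{equation}\label{eq:lf}
\delta=\frac{2\epl^2}{\Sb\eta^2},\quad a_k=\frac1{1+\delta^2\omega_k^2},\quad
X=\sqrt{2\Sb}\,(1-\eta)W,\quad Y=\sqrt{2\Sb}\sum_k(1-\eta a_k)\frac{g_k\phi_k}{\omega_k}.
\end{equation}
Thus $X$ has diffusion coefficient $\Sb-r(\epl,z)$.

\begin{lemma}\label{lem:lf}
Let $\epl\to0$, with $z$ bounded away from zero and $z=O(z_\epl)$. Then $\delta\sim\delta_*(\epl,z)$, $2\eta^2\sum a_k^2\sim z^2$, and $\|Y-X\|_T/\epl\to1$ in probability. Under the law of $Y$, its log-likelihood ratio with respect to $P_0$ has mean $\sim z^2/2$ and variance $\sim z^2$. If $z$ is fixed, then $1-\mathrm{TV}(\operatorname{Law}(Y),P_0)\to2\P(\mathcal N>z/2)$.
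\end{lemma}

\begin{proof}
We have $\eta^2\sim r(\epl,z)^2/(4\Sb^2)=2z\epl/\sqrt{\Sb T}$, which gives $\delta\sim\delta_*$. By Riemann sums, both $\sum a_k^2$ and $\sum a_k(1-a_k)$ are asymptotic to $T/(4\delta)$. This yields $2\eta^2\sum a_k^2\sim z^2$. Next,
\[
\|Y-X\|_T^2=\frac{2\Sb\eta^2\delta^2}T\sum_ka_k(1-a_k)g_k^2
\]
has mean $\sim\Sb\eta^2\delta/2=\epl^2$ and variance $O(\delta\epl^4)$. With $\sigma_k=1-\eta a_k$, the log-likelihood ratio is
\[
\sum_k\big(-\log\sigma_k+\tfrac12(1-\sigma_k^{-2})y_k^2\big),
\]
where the coordinates $y_k$ are independent, $N(0,\sigma_k^2)$ under the law of $Y$ and $N(0,1)$ under $P_0$. By Taylor expansion its mean is $\sim\pm\eta^2\sum a_k^2$, respectively, and its variance is $\sim2\eta^2\sum a_k^2$. For fixed $z$, Lindeberg's theorem gives the limits $N(\pm z^2/2,z^2)$, and hence the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
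\emph{Upper bound in (i).} By \eqref{eq:quad} and Lemma \ref{lem:clean}(ii), the perturbation changes $\widehat\Sigma^{\delta_*}$ by at most $(1+o_\P(1))\mathfrak b(\delta_*)$. The claim follows from \eqref{eq:balance} and Lemma \ref{lem:clean}(i).

\emph{Lower bound in (i).} Write $r=r(\epl,z)$ and let $\alpha\in(0,1)$. Apply Lemma \ref{lem:lf} with $2(1-\alpha)\epl$ and $2z/(1-\alpha)$ in place of $\epl$ and $z$, so that $X$ has coefficient $\Sb-2r$. Couple $Y$ maximally with a process $X'$ of law $P_0$. The event $\{\|X-X'\|_T\le2\epl\}$ then has probability at least $2\P(\mathcal N>z/(1-\alpha))-o(1)$.

Consider two models, with underlying paths $X$ and $X'$. In both, the observation is $(X+X')/2$ on this event and is the underlying path otherwise. Both belong to $\mathcal C(\epl)$. On the event, an estimator takes the same value in the two models, and this value is either at least $\Sb-r$ or at most $\Sb-r$. So one of the two one-sided errors has probability at least $\P(\mathcal N>z/(1-\alpha))-o(1)$. Let $\alpha\to0$.

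\emph{Upper bound in (ii).} With $\alpha$, $\delta_j$ and $j_0$ as in Lemma \ref{lem:clean}(iii), let $I_j$ be the closed interval with center $\widehat\Sigma^{\delta_j}(Y)$ and radius
\[
\lambda_j=(1+3\alpha)\sqrt{2\log j}\;\tau(\delta_j).
\]
Let $\Sigma^*$ be the midpoint of the last nonempty intersection $I_{j_0}\cap\dots\cap I_j$, or of $\bigcap_{j\ge j_0}I_j$ if none is empty. This estimator does not depend on $\epl$.

Let $j_*$ be the largest $j$ with $\delta_j\ge\delta_*(\epl,z_\epl)$. Then $\sqrt{2\log j_*}\sim z_\epl$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:ratio}
\mathfrak b(\delta_j)\le(1+\alpha)^{j-j_*}z_\epl\,\tau(\delta_j),\qquad j\le j_* .
\end{equation}
On the event of Lemma \ref{lem:clean}(iii) we have $\|H^*HX\|_T^2\le\|HX\|_T^2\le2\Sb\delta_j$ at every width $\delta_j$ with $j\ge j_0$. So, for small $\epl$, \eqref{eq:quad} is at most $3\mathfrak b(\delta_j)$ for $j_0\le j\le j_*$. Since $\log j_*\le(1+j_*-j)\log j$, it follows from \eqref{eq:ratio} that there is $m=m(\alpha)$ with
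\[
3\mathfrak b(\delta_j)\le2\alpha\sqrt{2\log j}\;\tau(\delta_j),\qquad j_0\le j\le j_*-m .
\]
Hence $\Sigma\in I_j$ for these $j$. For each of the last $m$ indices, Lemma \ref{lem:clean}(i) and (ii) with \eqref{eq:quad} and \eqref{eq:ratio} give
\[
|\widehat\Sigma^{\delta_j}(Y)-\Sigma|\le O_\P(\tau(\delta_j))+(1+o_\P(1))z_\epl\tau(\delta_j),
\]
which is less than $\lambda_j$ with probability tending to one. So, with probability at least $1-\alpha-o(1)$, all of $I_{j_0},\dots,I_{j_*}$ contain $\Sigma$. Then $\Sigma^*\in I_{j_*}$, and
\[
|\Sigma^*-\Sigma|\le2\lambda_{j_*}\le(1+3\alpha)\sqrt{1+\alpha}\,(1+o(1))\,r(\epl,z_\epl).
\]
It remains to choose $\alpha$ small in terms of $\gamma$.

\emph{Lower bound in (ii).} Let $N$ be large. For $N<j\le2N$ put $\epl_j=j^{-2j}$, and use \eqref{eq:lf} with $(1-\gamma/2)\epl_j$ and $z_j=(1-\gamma)z_{\epl_j}$ in place of $\epl$ and $z$. Replace $Y$ by $X$ on the event $\|Y-X\|_T>\epl_j$, which has probability $o(1)$. This gives a model in $\mathcal C(\epl_j)$. Call its data law $P_j$ and its diffusion coefficient $\Sigma_j$. Then
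\begin{equation}\label{eq:sep}
\Sb-\Sigma_j>(1-\gamma)\,r(\epl_j,z_{\epl_j}),\qquad z_j^2\sim2(1-\gamma)^2\log N .
\end{equation}

Write now $\eta_j,\delta_j$ for the parameters in \eqref{eq:lf}, defined for $j=N$ as well. We have $\delta_{j-1}/\delta_j\asymp j^2$ and $\eta_j^2\asymp z_j^2\delta_j$. The frequency bands $(j-1)/\delta_{j-1}<k\le j/\delta_j$ are disjoint. Outside the $j$th band,
\[
\eta_j^2\sum a_k^2\le C\eta_j^2\Big(\frac j{\delta_{j-1}}+\frac1{j^3\delta_j}\Big)\le C\,\frac{\log N}N .
\]
Let $\widetilde P_j$ be the law obtained from \eqref{eq:lf} by setting $a_k=0$ outside this band. By Pinsker's inequality, $\mathrm{TV}(P_j,\widetilde P_j)\to0$ uniformly in $j$.

The ratios $L_j=\mathrm d\widetilde P_j/\mathrm dP_0$ are independent under $P_0$. Under $\widetilde P_j$, the variable $\log L_j$ has mean $\sim(1-\gamma)^2\log N$ and variance $O(\log N)$, so $\widetilde P_j(L_j>N^{1-\gamma})\to0$ uniformly in $j$. Splitting each $L_j$ according to this event, we get
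\[
\E_{P_0}\Big|\frac1N\sum_jL_j-1\Big|\le2\max_j\widetilde P_j(L_j>N^{1-\gamma})+N^{-\gamma/2}\to0 .
\]
Thus $N^{-1}\sum_jP_j\to P_0$ in total variation.

Suppose that an estimator violates the claim. Then, for some $p>1/2$ and all small $\epl$, its error is at most $(1-\gamma)r(\epl,z_\epl)$ with probability at least $p$ throughout $\mathcal C(\epl)$. The unperturbed model $P_0$ lies in every $\mathcal C(\epl)$, so $P_0(\Sigma^*=\Sb)\ge p$. By \eqref{eq:sep}, $P_j(\Sigma^*=\Sb)\le1-p$ for all large $j$. This contradicts the convergence in total variation.
\end{proof}

\begin{remark}\label{rem:ma}
Let $\mathcal V(t)=\delta^{-1}\int_{t-\delta}^tY^2-Z_{\rm ma}(t)^2$ and $\widetilde HY(t)=2^{-1/2}(Y(t)-Y(t-\delta))\one_{t>\delta}$. Differentiating $\mathcal V$ shows that
\[
\widehat\Sigma^\delta_{\rm ma}(Y)=\frac{\|\widetilde HY\|_T^2}\delta+\frac{\mathcal V(T)-\mathcal V(\delta)}{2T}.
\]
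For $\delta\asymp\epl$ the last term is $O_\P(\delta+\epl^2/\delta)=o_\P(\sqrt\epl)$. The Gaussian part of $\widetilde HX$ has covariance $\Sigma(\delta-|t-u|)_+$, and $\widetilde H^*\widetilde HX(t)=X(t)-\frac12(X(t-\delta)+X(t+\delta))$ for $\delta<t<T-\delta$. The proof of Lemma \ref{lem:clean} therefore gives the variance $4\Sigma^2\delta/(3T)$ in (i) and the limit $\Sigma$ in (ii). So $\tau$ is multiplied by $\sqrt{2/3}$ and $\mathfrak b$ by $\sqrt2$. With the width $\sqrt3\,\delta_*$, the moving average satisfies the upper bound in Theorem \ref{thm:exact}(i) with radius $(4/3)^{1/4}r(\epl,z)<1.075\,r(\epl,z)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Closeness of the data to a diffusion is by itself enough to learn both coefficients nonparametrically. For periodic elliptic equations, local equations on moving windows do so without knowledge of the size of the discrepancy. Their rates are minimax, apart from the case where $d\le2$ and $\epl$ is superpolynomially small in $T$. For a constant scalar diffusion coefficient, a fixed horizon and known $\epl$, no estimator improves asymptotically on the exponential filter in Huber's minimax sense, and the moving average is close behind.

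The following questions remain open:
\begin{enumerate}
\item What are the rates when the regularities of $b$ and $\Sigma$ are unrelated, or for confining drifts on all of $\R^d$?
\item How should the constants $R,c_0,K,K'$ be calibrated in practice? We have not tested the method numerically.
\item What is the exact constant in Theorem \ref{thm:exact} when the perturbation is bounded in the supremum norm?
\end{enumerate}

\end{document}
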